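\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bB}{\boldsymbol{B}}

\title{A Doubly Logarithmic Law for the Number of Control Elements\\ in Energy-Optimal Stopping of a Uniform Elastic Rod}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform elastic rod of unit length and wave speed is brought to rest in a fixed time $T$. The controls, which are unconstrained, are two end loads and a normal force that is constant in space on each of $N$ adjacent elements. The cost is the time integral of the stored energy. For all initial states in the first $K$ modes, this cost is required to exceed the infimum for fully distributed control by at most $\gamma$ times the initial energy. Put $\gamma_k=\coth(k\pi T)/(k\pi)$, fix $0<\gamma<\gamma_1$, and let $K\to\infty$. With equal elements, the least admissible $N$ is $K+O(1)$. With arbitrary lengths and $\gamma_{q+1}<\gamma<\gamma_q$, it is $q\log_2\ln K+O(1)$. The lower bound covers every placement and is attained by $q$ clusters of doubly exponentially shrinking elements. For the same $\gamma$, the leading term is also found when no element may be shorter than a given $\delta\in[1/K,1/\ln K]$.
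\end{abstract}

\section{Introduction}

A distributed force is usually applied to an elastic body by finitely many actuators. Such a system may be exactly controllable and still perform much worse than the continuum input that it imitates. One would like to know how many actuators make the loss small, and where to put them.

Kostin and Gavrikov \cite{KG23} studied a rod driven by end loads and by $N$ equal piezoelectric elements covering its whole length. They found the critical control time, which is twice the travel time through one element, and gave an algorithm for the motion of least mean energy. In their example the optimal cost decreases as $N$ grows. The passage to infinitely many elements is raised as a question in \cite{KG23} and in the earlier paper \cite{KG22}. Periodically spaced elements are treated in \cite{GK23}. In this paper, we keep the model and the cost of \cite{KG23} and determine how much can be gained by giving up equal lengths.

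Arithmetic properties of lengths are well known to affect the control of strings \cite{AT,DZ}. The closest recent work is that of Ammari and Sini \cite{AS} on fixed point sources on the whole line. They express the least control norm through the small divisors $\sum_j\sin^2(\pi n\theta_j)$, where $\theta_j$ are the relative positions, and find its sharp polynomial growth in frequency for badly approximable positions. Actuator locations have been optimized for the decay rate \cite{HH}, for the control norm \cite{PTZ}, for linear-quadratic costs \cite{Mo}, and for the average energy of a string with point dampers \cite{TT}. The works \cite{HH,PTZ} show that a design tuned to finitely many modes can be poor for the next ones. Tr\'elat and Zuazua \cite{TZ} compare actuators of given rank with a full-rank benchmark for the Gramian of a finite-dimensional system. To our knowledge, the number of elements needed to approach the distributed optimum uniformly over $K$ modes has not been determined.

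Our results are as follows. Let the rod have unit length and wave speed, fix the horizon $T$, and put $\gamma_k=\coth(k\pi T)/(k\pi)$. Let $\gamma>0$ be the fixed admissible excess over the distributed optimum per unit initial energy, and let $K\to\infty$.
\begin{itemize}
\item[(i)] No finite placement achieves the tolerance $\gamma_1$ for all $K$ at once, and this constant is sharp. For $\gamma<\gamma_1$, the least number of equal elements is $K+O(1)$ (Theorem~\ref{th:equal}).
\item[(ii)] For $\gamma_{q+1}<\gamma<\gamma_q$, the least number of arbitrary elements is
\[
q\log_2\ln K+O(1).
\]
The leading term is the same at $\gamma=\gamma_q$ (Theorem~\ref{th:main}).
\item[(iii)] For $\gamma_{q+1}<\gamma<\gamma_q$, the leading term is also found if all lengths must be at least $\delta\in[1/K,1/\ln K]$. It is unchanged if $\delta$ is a fixed negative power of $K$, and equals $q\ln K/\ln\ln K$ if $\delta=1/\ln K$ (Theorem~\ref{th:delta}).
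\end{itemize}

Both bounds in (ii) come from one function of the frequency $\omega$. For a group of consecutive elements of lengths $\ell_j$, it is
\begin{equation}\label{eq:W}
W(\omega)=\sum_j\frac{\sin^2\omega\ell_j}{\ell_j}.
\end{equation}
Where $W$ is small, the group carries a wave whose energy cannot be removed quickly. Where $W$ is large, a short group can imitate a cut in the rod. The weights $1/\ell_j$, which come from the stored energy, allow a single element of length $\ell$ to serve the whole band $\ell^{-1/2}\ll\omega\le\ell^{-1}$. This produces the double logarithm.

Several tools are borrowed. The traveling waves on the characteristic mesh are taken from \cite{KG23}. Our lower bound combines Dirichlet's approximation theorem \cite{Ca} with a duality like that between Thomson's and Dirichlet's principles for electric networks \cite{DS}. Sums of translation differences are inverted by Fourier multipliers also in \cite{AS}. Assigning successive frequency bands to cells of graded sizes is familiar from acoustic absorbers \cite{JRPG}.

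The problem is stated in Sect.~\ref{sec:2} and solved for equal elements in Sect.~\ref{sec:3}. Section~\ref{sec:4} contains the lower estimates. In Sect.~\ref{sec:5}, we construct the placements, count their elements, and give an example. Section~\ref{sec:6} concludes.

\section{Statement of the Control Problem}\label{sec:2}

\subsection{Control Elements and Traveling Waves}

Fix $T>0$ and put $I=(0,1)$, $\Omega=(0,T)\times I$. (The dimensionless rod of \cite{KG23} has length $2$.) A \emph{placement} $X$ is a set of nodes $0=x_0<\dots<x_N=1$. Its $N$ elements $(x_{j-1},x_j)$ have lengths $\ell_j$. The placement with $n$ equal elements is denoted by $X_n$. As in \cite{KG23}, the displacement $v$ and the dynamic potential $r$ belong to $H^1(\Omega)$ and satisfy
\begin{equation}\label{eq:model}
r_x=v_t,\qquad r_t=v_x+f,\qquad f(t,x)=f_j(t)\quad\text{for }x_{j-1}<x<x_j.
\end{equation}
The forces $f_j$ and the end loads $r_t(\cdot,0)$, $r_t(\cdot,1)$ are arbitrary functions in $L^2(0,T)$. The initial and terminal energies are finite.

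We work with $a=\frac12(v_t-v_x)$ and $b=\frac12(v_t+v_x)$, so that the energy density is $a^2+b^2$. A pair $U=(a,b)$ on $\Omega$ is called a \emph{wave field} for $X$ if on each element
\begin{equation}\label{eq:waves}
a=a_j(t-x+x_{j-1}),\qquad b=b_j(t+x-x_j),\qquad a_j,b_j\in L^2(-\ell_j,T).
\end{equation}
Its \emph{defect} at an inner node $x_j$ is the velocity jump $(a+b)(t,x_j+0)-(a+b)(t,x_j-0)$.

A solution of \eqref{eq:model} gives a wave field without defects. Conversely, for such a field the function $v=v(0,x)+\int_0^t(a+b)\dd t$ has no jumps at the nodes, and $v_x=b-a$. If $f_{j+1}-f_j$ is chosen to cancel the jump of $v_x$ at $x_j$, then $r=r(0,x)+\int_0^t(v_x+f)\dd t$ satisfies \eqref{eq:model}. We therefore identify \emph{motions} with wave fields without defects. A motion remains a motion when nodes are added.

All norms below are $L^2$ norms. The initial state is $z=U(0,\cdot)$. Writing
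\[
v_x(0,x)=\sum_{k\ge1}\alpha_k\sin k\pi x,\qquad v_t(0,x)=\sum_{k\ge0}\beta_k\cos k\pi x,
\]
we find its energy $\|z\|^2=\frac12\beta_0^2+\frac14\sum_{k\ge1}(\alpha_k^2+\beta_k^2)$. Let $V_K$ be the space of states with $\alpha_k=\beta_k=0$ for $k>K$.

\begin{problem}
Given $X$ and $z$, find the least value $F_X(z)$ of
\[
\|U\|^2=\frac12\int_\Omega(v_t^2+v_x^2)\dd\Omega
\]
over all motions with $U(0,\cdot)=z$ and $U(T,\cdot)=0$.
\end{problem}

This functional is $T$ times the mean energy minimized in \cite{KG23}. We set $F_X(z)=\infty$ if there is no such motion. The terminal rigid position is left free. Subsect.~\ref{sub:example} shows that returning the rod to its initial mean position does not change the results.

\subsection{The Distributed Optimum and the Placement Problem}

Introduce the increasing function $\Phi$ and the quantities
\[
\Phi(\ell)=\frac{\ell}{\pi}\coth\frac{\pi T}{\ell},\qquad
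\gamma_k=\Phi(1/k),\qquad F_*(z)=\frac14\sum_{k\ge1}\gamma_k\alpha_k^2 .
\]
Then $F_*(z)=\frac12\|\nabla h\|^2$ for the harmonic function
\[
h(t,x)=-\sum_{k\ge1}\frac{\alpha_k}{k\pi}\,\frac{\sinh k\pi(T-t)}{\sinh k\pi T}\cos k\pi x .
\]
Let $v\in H^1(\Omega)$ have the given initial strain and be constant at $t=T$. Then $v-h$ is constant on each of the sides $t=0$ and $t=T$. Moreover, $h_t$ has zero mean in $x$, and $h_x=0$ at the ends. Green's formula gives
\[
\tfrac12\|\nabla v\|^2=F_*(z)+\tfrac12\|\nabla(v-h)\|^2 .
\]
Thus no force $f\in L^2(\Omega)$ achieves a cost below $F_*$. By Lemma~\ref{lem:conv} below, $F_*$ is the infimum over such forces on every $V_K$. Since $h$ is linear in $z$ and motions can be added, the excess $G_X=F_X-F_*$ satisfies
\begin{equation}\label{eq:triangle}
0\le G_X\le F_X,\qquad G_X(z'+z'')^{1/2}\le G_X(z')^{1/2}+G_X(z'')^{1/2}.
\end{equation}

\begin{problem}
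Let $\Gamma(X,K)=\sup\{G_X(z):z\in V_K,\ \|z\|=1\}$. Given $\gamma>0$ and $K$, find the least number $N(\gamma,K)$ of elements in a placement with $\Gamma(X,K)\le\gamma$.
\end{problem}

We write $N_{\rm eq}(\gamma,K)$ if the elements must be equal, and $N_\delta(\gamma,K)$ if all of them must have length at least $\delta$.

\section{Solution for Equal Elements}\label{sec:3}

\subsection{The Optimal Cost in Closed Form}

In this subsection the rod consists of $n\ge2$ elements of any common length $\lambda$, and the horizon is $M\lambda$ with an integer $M\ge2$. Collect the profiles \eqref{eq:waves} in a vector $Y(t)\in\mathbb{R}^{2n}$. Define the matrices $\bP$, $\bQ$ by
\[
(\bP Y)_j=\frac{a_{j+1}-b_j}{\sqrt2},\qquad (\bQ Y)_j=\frac{a_j-b_{j+1}}{\sqrt2},\qquad 1\le j<n .
\]
The vector of defects is then
\begin{equation}\label{eq:defect}
\sqrt2\,\big(\bP Y(t)-\bQ Y(t-\lambda)\big).
\end{equation}
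Both $\bP\bP^{\rm T}$ and $\bQ\bQ^{\rm T}$ are identity matrices. The matrix $\bB=\bQ\bP^{\rm T}$ acts by $(\bB\xi)_j=\frac12(\xi_{j-1}+\xi_{j+1})$, where $\xi_0=\xi_n=0$. It is symmetric, with eigenvalues $\cos(k\pi/n)$ and orthonormal eigenvectors $e_k=\sqrt{2/n}\,(\sin(jk\pi/n))_j$, $1\le k<n$.

For $0<s<\lambda$, put $Y_i(s)=Y(s+(i-1)\lambda)$. The vector $Y_0(s)$ consists of the initial values $a(0,x_j-s)$ and $b(0,x_{j-1}+s)$. Set $d_k(s)=\bQ Y_0(s)\cdot e_k$.

\begin{lemma}\label{lem:formula}
The least cost of stopping this rod is
\begin{equation}\label{eq:formula}
\int_0^\lambda\Big(s|Y_0(s)|^2+\sum_{k=1}^{n-1}\mu_kd_k(s)^2\Big)\dd s,\qquad
\mu_k=\frac{\lambda\coth((M-1)\sigma_k)}{\sin(k\pi/n)},
\end{equation}
where $\tanh\sigma_k=\sin(k\pi/n)$ and $\coth\infty=1$. It is at most $(\lambda+\mu_1)\|z\|^2$. On the optimal motion, each $Y_i(s)$ is a constant matrix times $Y_0(s)$.
\end{lemma}

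\begin{proof}
The constraints are $Y_M=0$ and $\bP Y_i=\bQ Y_{i-1}$ for $1\le i\le M$. The cost is $\int_0^\lambda\big(s|Y_0|^2+\lambda\sum_{i=1}^{M-1}|Y_i|^2\big)\dd s$. For fixed $s$, we seek $Y_i=\bP^{\rm T}\xi^i-\bQ^{\rm T}\xi^{i+1}$, $1\le i<M$. The constraints become
\[
\xi^1-\bB\xi^2=\bQ Y_0,\qquad 2\xi^i=\bB(\xi^{i-1}+\xi^{i+1})\quad(1<i<M),\qquad \xi^M=\bB\xi^{M-1}.
\]
If $\cos(k\pi/n)=\pm1/\cosh\sigma_k$ is nonzero, the $k$th component is solved by
\[
\xi^i\cdot e_k=\frac{(\pm1)^{i-1}\cosh((M-i)\sigma_k)}{\tanh\sigma_k\,\sinh((M-1)\sigma_k)}\,d_k .
\]
For $k=n/2$, take $\xi^1\cdot e_k=d_k$ and $\xi^i\cdot e_k=0$ for $i>1$. Summation by parts gives $\sum_{i=1}^{M-1}Y_i\cdot\tilde Y_i=\xi^1\cdot\bQ Y_0$ for every admissible sequence $\tilde Y_i$. Hence $(Y_i)$ has the least norm, and $\lambda\sum_{i=1}^{M-1}|Y_i|^2=\sum_k\mu_kd_k^2$. Finally, $\mu_k=\mu_{n-k}$, and $\mu_k$ decreases for $k\le n/2$. Since $\sum_kd_k^2\le|Y_0|^2$, the stated bound follows.
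\end{proof}

If $k$ and the rod's length $\ell=n\lambda$ are fixed, then
\begin{equation}\label{eq:mulimit}
\mu_k\to\Phi(\ell/k)\qquad\text{as }n\to\infty,\quad M\lambda\to T .
\end{equation}

\subsection{The Limit of Many Elements}

We return to the unit rod and the horizon $T$.

\begin{lemma}\label{lem:conv}
For each $k_0\ge1$, $\limsup_{n\to\infty}\Gamma(X_n,n-k_0)\le\gamma_{k_0}$. In particular, $\Gamma(X_n,K)\to0$ for every fixed $K$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:formula} with $\lambda=1/n$ and $M=\lfloor nT\rfloor$, and leave the rod at rest afterwards. For $z\in V_{n-k_0}$, the addition formulas give
\[
d_k(s)=\tfrac12\sqrt n\,(\beta_k\sin k\pi s-\alpha_k\cos k\pi s).
\]
Let $\|z\|=1$. The first term of \eqref{eq:formula} contributes at most $\lambda$. The terms with $k_0\le k\le n-k_0$ contribute at most $\mu_{k_0}\to\gamma_{k_0}$ in total. For each $k<k_0$, the contribution is $\frac14\gamma_k\alpha_k^2+o(1)$ uniformly in $z$. Subtracting $F_*(z)$ proves the first claim. The second follows because $\gamma_{k_0}\to0$ as $k_0\to\infty$.
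\end{proof}

\section{Lower Estimates for Arbitrary Placements}\label{sec:4}

\subsection{The Cost of a Resonant Group}

\begin{proposition}\label{prop:lower}
For each integer $q\ge1$ there are $c,C>0$, depending only on $q$ and $T$, with the following property. Let a group of at most $m$ consecutive elements of $X$ have total length at least $1/q$. Suppose that $0<\eps<1$ and that its function \eqref{eq:W} satisfies $W(\omega)\le\eps^2$ for some $\omega\in[1/\eps,\eps K]$. Then
\begin{equation}\label{eq:lower}
\Gamma(X,K)\ge\gamma_q+cm^{-5}-C\eps .
\end{equation}
If $X=X_n$, the group is the whole rod, and $\omega=\pi\nu$ with $\nu$ a multiple of $n$, then the condition $\omega\le\eps K$ can be replaced by $\nu\le K-1$.
\end{proposition}

\begin{proof}
Since $\Gamma\ge0$, we may assume that $\eps$ is small. We use complex states, for which $F_X$, $F_*$ and the energy are the sums of their values on the real and imaginary parts. This does not change $\Gamma$. Let the group occupy $J=(x',x'+\ell)$, where $1/q\le\ell\le1$.

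\emph{Step I. Duality.} Let $R,S$ be Lipschitz functions on $\overline\Omega$ that vanish at $x=0,1$ and coincide on every line $x=x_j$. For a motion with $U(T,\cdot)=0$, integration by parts on each element gives
\begin{equation}\label{eq:dual}
\int_I(bS-aR)(0,x)\dd x=\int_\Omega\big(a(R_t+R_x)-b(S_t-S_x)\big)\dd\Omega .
\end{equation}
Indeed, the term at an inner node is the integral of $R$ times the defect. The modulus of the right-hand side is at most $\|U\|\sqrt D$, where $D=\|R_t+R_x\|^2+\|S_t-S_x\|^2$.

\emph{Step II. Test functions.} Let $\Theta$ be continuous on $\overline J$ and linear on each element, with $\Theta(x')=0$. Its increment over an element of length $\ell_j$ is chosen as a multiple of $\pi$ nearest to $\omega\ell_j$. Then
\begin{equation}\label{eq:phase}
\|\Theta'-\omega\|_{L^2(J)}\le\tfrac\pi2W(\omega)^{1/2}\le2\eps .
\end{equation}
For $x\in J$, put
\[
H=\sin\frac{\pi(x-x')}{\ell}\,\frac{\cosh(\pi(T-t)/\ell)}{\cosh(\pi T/\ell)},\qquad
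R=(H+\zeta)e^{\ii(\omega t-\Theta)},\qquad S=He^{\ii(\omega t+\Theta)},
\]
and extend these functions by zero. Here $\zeta$ is real and smooth, $|\zeta|\le1$, and its support is compact in $(0,T)\times(x_{j-1},x_j)$ for one element of the group. Since $\Theta\in\pi\mathbb{Z}$ at the nodes, Step~I applies. The function $H$ is harmonic over $J$, and $2\|\nabla H\|^2=\ell/\Phi(\ell)\le\ell/\gamma_q$. Using $(\partial_t+\partial_x)^2H=2H_{tx}$ and \eqref{eq:phase}, we obtain
\[
D\le\frac{\ell}{\gamma_q}-4\int_\Omega\zeta H_{tx}\dd\Omega+\|\zeta_t+\zeta_x\|^2+20T\eps^2 .
\]

The longest element of the group has length at least $1/(qm)$. It contains an interval $J_0$ of length $1/(4qm)$ whose distance from the midpoint of $J$ is at least $1/(4qm)$. On $(0,T/2)\times J_0$, the function $H_{tx}$ has a constant sign and $|H_{tx}|\ge c/m$. Let $\zeta$ be a fixed nonnegative bump rescaled to this rectangle, taken with the sign of $H_{tx}$ and with height $\kappa$. The two terms containing $\zeta$ sum to at most $-c\kappa m^{-2}+C\kappa^2m$. Choosing $\kappa$ as a small multiple of $m^{-3}$ yields
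\begin{equation}\label{eq:D}
D\le\ell\,\big(\gamma_q^{-1}-cm^{-5}+C\eps^2\big).
\end{equation}

\emph{Step III. The initial state.} Put $H_0=H(0,\cdot)$ and $z=(-H_0e^{\ii\Theta},H_0e^{-\ii\Theta})$, so that $\|z\|^2=\ell$. The strain and velocity of this state are $2H_0\cos\Theta$ and $-2\ii H_0\sin\Theta$. They lie in $H_0^1(I)$, and their derivatives have norm at most $C\omega$. Hence the orthogonal projection $z_K$ of $z$ onto $V_K$ satisfies
\[
\|z-z_K\|\le C\omega/K\le C\eps .
\]
This is the only use of $\omega\le\eps K$. In the special case of the statement, $H_0=\sin\pi x$ and $\Theta=\nu\pi x$, so $z\in V_{\nu+1}$ and $z_K=z$.

For a motion starting from $z_K$, the left-hand side of \eqref{eq:dual} is the Hermitian product $\langle z_K,z\rangle=\|z_K\|^2$. Therefore, by \eqref{eq:D},
\[
\frac{F_X(z_K)}{\|z_K\|^2}\ge\frac{\|z_K\|^2}{D}\ge\gamma_q+cm^{-5}-C\eps^2 .
\]

It remains to estimate $F_*$. Let $v_0(x)=\int_0^x2H_0\cos\Theta\dd x$. Write $\omega\cos\Theta=(\sin\Theta)'+(\omega-\Theta')\cos\Theta$. Integration by parts and \eqref{eq:phase} give $|v_0|\le C/\omega$. Since $\gamma_k\le C/k$, the Cauchy--Schwarz inequality gives
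\[
F_*(z_K)\le F_*(z)\le C\|v_0'\|\,\|v_0\|\le C/\omega\le C\eps .
\]
This proves \eqref{eq:lower}.
\end{proof}

\subsection{The First Resonant Frequency}

Dirichlet's theorem applied to all the lengths gives a bound that deteriorates when some of them are very small. Very short elements, however, contribute little to $W$. Combining these two facts gives a bound that depends only on the number of elements.

\begin{lemma}\label{lem:arith}
Let $0<\eps<1$ and $\ell_1,\dots,\ell_m\in(0,1]$. For each of the following bounds there is an $\omega\ge1/\eps$ that satisfies it and has $W(\omega)\le\eps^2$.
\begin{itemize}
\item[(a)] $\ln\omega\le C_\eps2^m$, where $C_\eps$ depends only on $\eps$.
\item[(b)] If all $\ell_j\ge\delta>0$ and $p\ge0$ is an integer,
\[
\ln\omega\le2^p\ln(2\pi m\eps^{-3})+\max(m-p,0)\ln\big(2\pi\eps^{-1}\sqrt{m/\delta}\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Order the lengths so that $\ell_1\ge\dots\ge\ell_m$. For positive integers $n_j$, put $P_k=\eps^{-1}n_1\cdots n_k$, $0\le k\le m$. Divide the torus $(\mathbb{R}/\pi\mathbb{Z})^k$ into $n_1\cdots n_k$ boxes with sides $\pi/n_j$. Two of the points $(i\ell_j/\eps)_{j\le k}$, $0\le i\le n_1\cdots n_k$, lie in one box. Taking their difference, we find $\omega\in[1/\eps,P_k]$ with
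\begin{equation}\label{eq:dirichlet}
W(\omega)\le\sum_{j\le k}\frac{\pi^2}{n_j^2\ell_j}+P_k^2\sum_{j>k}\ell_j .
\end{equation}
For $k=0$, this holds with $\omega=1/\eps$.

(a) Take $n_j=\lceil\pi2^j/(\eps\sqrt{\ell_j})\rceil$. The first term of \eqref{eq:dirichlet} is at most $\eps^2/3$. Call $k$ final if $\ell_{k+i}\le4^{-i}\eps^2P_k^{-2}$ for all $1\le i\le m-k$. For a final $k$, the second term is at most $\eps^2/3$ too. The index $m$ is final.

If $k$ is not final, choose a violating $i$ and put $k'=k+i$. For $k<j\le k'$ we have $\ell_j\ge\ell_{k'}$, and hence $n_j\le2\pi4^{k'}P_k/\eps^2$. Thus $\ln P_{k'}\le(i+1)\ln P_k+C(k')^2$, with $C$ depending only on $\eps$. Since $i+1\le2^i$,
\[
2^{-k'}\ln P_{k'}\le2^{-k}\ln P_k+C(k')^22^{-k'} .
\]
Start at $k=0$ and repeat this step until a final index is reached. The series $\sum j^22^{-j}$ converges, so this index satisfies $\ln P_k\le C_\eps2^k$.

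(b) Take $n_j=\lceil\pi\eps^{-1}\sqrt{m/\ell_j}\rceil$. Let $k$ be the first index such that $k=m$ or $\ell_{k+1}\le\eps^2/(mP_k^2)$. Each of the $m$ summands in \eqref{eq:dirichlet} is at most $\eps^2/m$. For $j\le k$, minimality gives $n_j\le LP_{j-1}$ with $L=2\pi m\eps^{-2}$. Hence $LP_j\le(LP_{j-1})^2$. Use this for $j\le\min(k,p)$, and use $n_j\le2\pi\eps^{-1}\sqrt{m/\delta}$ for the remaining $j\le k$.
\end{proof}

\subsection{Limits of Equal Elements and of Fixed Placements}

\begin{theorem}\label{th:equal}
Every placement satisfies $\sup_K\Gamma(X,K)>\gamma_1$, and $\sup_K\Gamma(X_n,K)\to\gamma_1$ as $n\to\infty$. If $0<\gamma<\gamma_1$ and $k_0$ is such that $\gamma_{k_0}<\gamma$, then
\[
K\le N_{\rm eq}(\gamma,K)\le K+k_0\qquad\text{for all large }K.
\]
\end{theorem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:arith} and Proposition~\ref{prop:lower} to the whole rod, with $q=1$, $C\eps<cN^{-5}$, and $K$ large. The limit then follows from the bound $\lambda+\mu_1$ of Lemma~\ref{lem:formula} and from \eqref{eq:mulimit}.

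The upper bound on $N_{\rm eq}$ follows from Lemma~\ref{lem:conv}. If $n\le K-1$, then $n$ has a multiple $\nu\in[(K-1)/2,K-1]$, and $W(\pi\nu)=0$. The special case of Proposition~\ref{prop:lower} with $\eps=1/(\pi\nu)$ gives $\Gamma(X_n,K)\ge\gamma_1-C/K$. This exceeds $\gamma$ for large $K$.
\end{proof}

\section{Optimal Placement Design}\label{sec:5}

\subsection{Clusters That Imitate Cuts}

Suppose that the rod were cut into $q+1$ equal pieces. By Lemma~\ref{lem:formula} and \eqref{eq:mulimit}, a fine grid would stop any state of unit energy at a cost of at most about $\gamma_{q+1}$. We show that a short cluster of elements with large $W$ can take up the relative displacement at a cut while storing little energy.

\begin{proposition}\label{prop:upper}
Let $q\ge1$ and $\gamma>\gamma_{q+1}$. There are integers $A$ and $n_1$, depending only on $q,\gamma,T$, with $A>q+1$ and $n_1$ divisible by $q+1$, that have the following property. Let $K\ge1$, and let the lengths $\ell_1,\dots,\ell_m>0$ satisfy
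\begin{equation}\label{eq:cluster}
\sum_j\ell_j\le1/A,\qquad W(\omega)\ge A\quad\text{for }8A\le\omega\le AK .
\end{equation}
Then $\Gamma(X,K)\le\gamma$ for the placement
\begin{equation}\label{eq:design}
X=X_{n_1}\cup\Big\{\frac{i}{q+1}+\ell_1+\dots+\ell_j:\ 1\le i\le q,\ 1\le j\le m\Big\},
\end{equation}
which has at most $n_1+qm$ elements.
\end{proposition}

\begin{proof}
Fix $\gamma'\in(\gamma_{q+1},\gamma)$. We choose the parameters in the order $n$, $A$, $K_0$, $n_1$.

\emph{Step I. The cut rod.} Let $n$ be a large multiple of $q+1$, and put $\lambda=1/n$, $M=\lfloor nT\rfloor-4\ge2$. Let the rod move without loads during $(0,\lambda)$. This preserves the energy and the spaces $V_K$. Then cut it at the points $i/(q+1)$ and stop each piece in time $M\lambda$ by Lemma~\ref{lem:formula}. The result is a wave field $U_z$ for $X_n$, linear in $z$, which vanishes for $t\ge T-3\lambda$. By \eqref{eq:mulimit}, we can fix $n$ so that
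\[
\|U_z\|^2\le\gamma'\|z\|^2 .
\]
From now on, $C$ depends only on $n,q,T$, and $A\ge4n$. The only defects of $U_z$ are at the cuts. Each of them is a function $g$ supported in $[\lambda,T-3\lambda]$, with $\|g\|\le C\|z\|$.

\emph{Step II. The spectrum of a defect.} Let $z\in V_K$ and $\|z\|=1$. The components of the state at $t=\lambda$ are trigonometric polynomials bounded by $C\sqrt K$, and their derivatives have norm at most $CK$. By the last claim of Lemma~\ref{lem:formula}, the same bounds hold for $g$ on each of the $M$ time steps. Let $\hat g$ be the unitary Fourier transform of $g$. Integration by parts on each step gives $|\omega\hat g(\omega)|\le C\sqrt K+\eta(\omega)$ with $\|\eta\|\le CK$. Consequently,
\[
\int_{|\omega|>AK}|\hat g|^2\dd\omega\le C/A .
\]
The map $g\mapsto\hat g|_{(-8A,8A)}$ is Hilbert--Schmidt on $L^2(0,T)$, and the union of the spaces $V_k$ is dense. Hence there is $K_0$, independent of $K$, such that $\int_{|\omega|<8A}|\hat g|^2\dd\omega\le1/A$ at every cut for all unit states $z\perp V_{K_0}$.

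In Steps III and IV we assume that $z\in V_K\cap V_{K_0}^\perp$ and $\|z\|=1$. If $\Pi$ is the Fourier projection onto $8A\le|\omega|\le AK$, then
\begin{equation}\label{eq:band}
\|g-\Pi g\|\le CA^{-1/2}.
\end{equation}

\emph{Step III. The field in a cluster.} Consider one cut, and measure $x$ from it. The nodes of its cluster are $y_0=0$ and $y_j=\ell_1+\dots+\ell_j$. Put $\Delta_ju(t)=u(t+\ell_j)-u(t-\ell_j)$. Given functions $u_j\in L^2(\mathbb{R})$, define a wave field that vanishes outside the cluster by
\begin{equation}\label{eq:field}
a=u_j(t-x+\ell_j)+\sum_{i>j}(\Delta_iu_i)(t-x),\qquad b=-u_j(t+x-y_{j-1}-y_j)
\end{equation}
for $y_{j-1}<x<y_j$. The velocity $a+b$ equals $\sum_{i\ge j}(\Delta_iu_i)(t-y_{j-1})$ at the left end of this element, and $\sum_{i>j}(\Delta_iu_i)(t-y_j)$ at its right end. Thus the only defect is $\sum_i\Delta_iu_i$, located at the cut.

Define real functions $w_j$ by
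\[
\hat w_j(\omega)=\frac{\sin\omega\ell_j}{2\ii\,\ell_jW(\omega)}\,\hat g(\omega)\quad\text{for }8A\le|\omega|\le AK,
\]
and $\hat w_j=0$ elsewhere. The multiplier of $\Delta_j$ is $2\ii\sin\omega\ell_j$. The ratios $\sin^2(\omega\ell_j)/(\ell_jW)$ are nonnegative and sum to one. Therefore, by \eqref{eq:cluster},
\begin{equation}\label{eq:multipliers}
\sum_i\Delta_iw_i=\Pi g,\qquad\Big\|\sum_{i>j}\Delta_iw_i\Big\|\le\|g\|,\qquad\sum_j\ell_j\|w_j\|^2\le\frac{\|g\|^2}{4A}.
\end{equation}

Let $\chi$ equal $1$ on $[\lambda,T-3\lambda]$, vanish outside $[\lambda/2,T-5\lambda/2]$, and be linear in between. Take $u_j=\chi w_j$. All time shifts in \eqref{eq:field} are at most $1/A\le\lambda/4$, so the field is supported in $0<t<T-2\lambda$. Since $|\chi'|\le2n$,
\begin{equation}\label{eq:commutator}
\sum_j\|\Delta_ju_j-\chi\Delta_jw_j\|\le4n\sum_j\ell_j\|w_j\|
\le4n\Big(\sum_j\ell_j\Big)^{1/2}\Big(\sum_j\ell_j\|w_j\|^2\Big)^{1/2}\le\frac CA .
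\end{equation}
By \eqref{eq:multipliers} and \eqref{eq:commutator}, the squared norm of the field \eqref{eq:field} is at most
\[
\sum_j\ell_j\Big(3\|u_j\|^2+2\Big\|\sum_{i>j}\Delta_iu_i\Big\|^2\Big)\le\frac CA .
\]
Since $\chi g=g$, relations \eqref{eq:band}, \eqref{eq:multipliers} and \eqref{eq:commutator} also give $\|g-\sum_i\Delta_iu_i\|\le CA^{-1/2}$. None of these constants depends on $m$ or $K$.

\emph{Step IV. Exact correction.} Subtract the $q$ cluster fields from $U_z$. The remaining defects form a vector $\rho(t)$ indexed by the inner nodes of $X_n$. It is supported in $(0,T-2\lambda)$, and $\|\rho\|\le CA^{-1/2}$. On the grid $X_n$, set $Y=0$ for $t<0$ and
\[
Y(t)=\bP^{\rm T}\big(\bQ Y(t-\lambda)+\rho(t)/\sqrt2\big),\qquad0<t<T-2\lambda .
\]
Stop the resulting state during $(T-2\lambda,T)$ by Lemma~\ref{lem:formula}. This wave field has zero initial and terminal states and norm at most $C\|\rho\|$. By \eqref{eq:defect}, its defect is $\rho$. Subtracting it as well, we obtain a motion for $X$ that stops $z$, provided that $n$ divides $n_1$. Hence
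\[
F_X(z)^{1/2}\le\sqrt{\gamma'}+CA^{-1/2}.
\]

\emph{Step V. The low modes.} Fix the integer $A\ge4n$ so that $\sqrt{\gamma'}+(C+1)A^{-1/2}\le\sqrt\gamma$. This determines $K_0$. By Lemma~\ref{lem:conv}, every large multiple $n_1$ of $n$ satisfies $\Gamma(X_{n_1},K_0)\le1/A$. Split a unit state in $V_K$ orthogonally as $z'+z''$, with $z'\in V_{K_0}$ and $z''\in V_K\cap V_{K_0}^\perp$. By \eqref{eq:triangle},
\[
G_X(z'+z'')^{1/2}\le G_{X_{n_1}}(z')^{1/2}+F_X(z'')^{1/2}\le\sqrt\gamma .\qedhere
\]
\end{proof}

\subsection{The Least Number of Elements}

For $\gamma>\gamma_1$, Theorem~\ref{th:equal} shows that $N(\gamma,K)$ is bounded in $K$. The next theorem covers all other tolerances.

\begin{theorem}\label{th:main}
Fix $T>0$ and an integer $q\ge1$. If $\gamma_{q+1}<\gamma<\gamma_q$, then
\[
N(\gamma,K)=q\log_2\ln K+O(1)\qquad\text{as }K\to\infty,
\]
where the implied constant depends only on $\gamma$ and $T$. For $\gamma=\gamma_q$, the formula holds with the error $O(\ln\ln\ln\ln K)$.
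\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $A$ from Proposition~\ref{prop:upper}, and put
\begin{equation}\label{eq:lacunary}
\ell_j=\frac{2^{-2^j}}{4A},\qquad j\ge0 .
\end{equation}
Then $\ell_0=1/(8A)$, $\ell_j=4A\ell_{j-1}^2$, and $\sum_{j\ge1}\ell_j<1/(8A)$. For $1/\ell_{j-1}\le\omega\le1/\ell_j$, the inequality $\sin s\ge s/2$ on $[0,1]$ gives
\begin{equation}\label{eq:oneband}
\frac{\sin^2\omega\ell_j}{\ell_j}\ge\frac{\omega^2\ell_j}{4}\ge\frac{\ell_j}{4\ell_{j-1}^2}=A .
\end{equation}
So the cluster $\ell_1,\dots,\ell_m$ has $W\ge A$ on $[8A,\,4A\cdot2^{2^m}]$. It satisfies \eqref{eq:cluster} for $m=\lceil\log_2\log_2K\rceil$. Thus
\[
N(\gamma,K)\le n_1+q\lceil\log_2\log_2K\rceil\qquad\text{for every }\gamma>\gamma_{q+1}.
\]

\emph{Lower bound.} A placement with at most $qm$ elements splits into at most $q$ groups, each of at most $m$ consecutive elements. One of the groups has length at least $1/q$. We apply Lemma~\ref{lem:arith}, whose bounds increase with $m$, and Proposition~\ref{prop:lower} to this group.

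If $\gamma<\gamma_q$, fix $\eps\in(0,1)$ with $C\eps<\gamma_q-\gamma$ in \eqref{eq:lower}. By Lemma~\ref{lem:arith}(a), we have $\Gamma(X,K)>\gamma$ whenever $C_\eps2^m\le\ln(\eps K)$. Hence $N(\gamma,K)>qm$ for some $m=\log_2\ln K-O(1)$.

If $\gamma=\gamma_q$, take $\eps$ to be a small fixed multiple of $m^{-5}$, so that the right-hand side of \eqref{eq:lower} exceeds $\gamma_q$. Lemma~\ref{lem:arith}(b) with $p=m$ gives a frequency with $\ln(\omega/\eps)\le C2^m\ln m$. This is at most $\ln K$ for some $m=\log_2\ln K-\log_2\ln\ln\ln K-O(1)$. Again $N(\gamma,K)>qm$.
\end{proof}

\subsection{Elements of Prescribed Minimal Length}

The design \eqref{eq:lacunary} contains very short elements. We now find how many more elements are needed if these are forbidden.

\begin{theorem}\label{th:delta}
Fix $T>0$, $q\ge1$ and $\gamma_{q+1}<\gamma<\gamma_q$. As $K\to\infty$, uniformly for $1/K\le\delta\le1/\ln K$,
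\begin{equation}\label{eq:delta}
N_\delta(\gamma,K)=(q+o(1))\left(\log_2\ln\frac1\delta+\frac{2\ln K}{\ln(\delta^{-1}\ln K)}\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $\Lambda=\ln(\delta^{-1}\ln K)$, and let $\mathcal M$ be the expression in the large parentheses. Both tend to infinity uniformly in $\delta$, and $\mathcal M\le\ln K$ for large $K$. Fix $0<\theta<1$.

\emph{Lower bound.} Fix $\eps$ as in the case $\gamma<\gamma_q$ above. Take
\[
m=\lfloor(1-\theta)\mathcal M\rfloor,\qquad p=\lceil(1-\theta)\log_2\ln(1/\delta)\rceil .
\]
Then $2^p\le2(\ln K)^{1-\theta}$, $m-p\le2(1-\theta)\ln K/\Lambda$, and $\ln(m/\delta)\le\Lambda$. Lemma~\ref{lem:arith}(b) gives $\ln\omega\le(1-\theta+o(1))\ln K$, so $\omega\le\eps K$ for large $K$. The grouping argument yields $N_\delta(\gamma,K)>qm$.

\emph{Upper bound.} Take $A$ and $n_1$ from Proposition~\ref{prop:upper}. Begin the cluster with all the lengths $\ell_1,\dots,\ell_{m_1}$ from \eqref{eq:lacunary} that are at least $\delta$. Their number is $m_1\le\log_2\log_2(1/\delta)$. Add one element of length $\delta$. Since $\delta>4A\ell_{m_1}^2$, the estimate \eqref{eq:oneband} also applies to this element. We get $W\ge A$ on $[8A,1/\delta]$.

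Now add $m_2=\lceil2(1+\theta)\ln K/\Lambda\rceil$ elements, with lengths $\tilde\ell_j$ chosen independently and uniformly in $[\delta,2\delta]$. We have $\delta m_2\le\delta+4/\Lambda\to0$. Hence the length of the cluster is below $1/A$ for large $K$. Put
\[
Z(\omega)=\Big(\sum_{j=1}^{m_2}\sin^2\omega\tilde\ell_j\Big)^{1/2},\qquad\tau=\sqrt{2A\delta}.
\]
It suffices to have $Z\ge\tau$ on $[1/\delta,AK]$. The Lipschitz constant of $Z$ is at most $2\delta\sqrt{m_2}$, which is below $\tau$ for large $K$. So it is enough that $Z>2\tau$ at the points $\omega=1/\delta+i$, $i=0,\dots,AK$.

At such a point, $\omega\tilde\ell_j$ is uniform on an interval of length at least $1$. Its reduction modulo $\pi$ to $[-\pi/2,\pi/2)$ therefore has density at most $1$. If $Z\le2\tau$, the vector of reductions lies in the ball of radius $\pi\tau$ in $\mathbb{R}^{m_2}$. The volume of this ball is at most
\[
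\big(2\pi^3e\,\tau^2/m_2\big)^{m_2/2}\le\exp\Big(-\frac{m_2}{2}(\Lambda-\ln\Lambda-C)\Big)\le K^{-1-\theta+o(1)} .
\]
Here we used $m_2/\delta\ge e^\Lambda/\Lambda$. A union bound shows that some choice of the lengths satisfies \eqref{eq:cluster}.

It remains to check that merging with $X_{n_1}$ in \eqref{eq:design} creates no element shorter than $\delta$. The sum $s_\infty=\sum_{j\ge1}\ell_j$ is irrational, since $\sum2^{-2^j}$ has an aperiodic binary expansion. So the points $i/(q+1)+s_\infty$ do not belong to $X_{n_1}$. They are the only accumulation points of the fixed nodes $i/(q+1)+\ell_1+\dots+\ell_j$. All the other cluster nodes approach them uniformly as $K\to\infty$. Hence there is $d>0$ such that, for large $K$, each cluster node either belongs to $X_{n_1}$ or is at distance at least $d$ from it. Since $\delta\to0$, the length constraint holds.

The placement has at most $n_1+q(m_1+1+m_2)\le q(1+\theta+o(1))\mathcal M$ elements. Letting $\theta\to0$ completes the proof.
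\end{proof}

\subsection{Terminal Position and an Example}\label{sub:example}

In \cite{KG23}, the terminal displacement itself is prescribed. Suppose that $v(0,\cdot)$ has zero mean and that $v(T,\cdot)=0$ is required. The benchmark $F_*$ is unchanged, and the lower bounds remain valid.

For the upper bounds, let $X\supset X_n$ with $\lambda=1/n<T$. On $X_n$, set all profiles $a_j,b_j$ equal to $\frac12$ on $(0,T-\lambda)$ and to zero elsewhere. By \eqref{eq:defect}, this is a motion $U_0$ from rest to rest. It shifts the rod by $T-\lambda$, and $\|U_0\|^2=(T-\lambda)/2$. Each of its two components equals $\frac12$ except on a set of area $\lambda$, where it is zero. The optimal motion $U$ with a free terminal position is orthogonal to $U_0$. Its terminal displacement $v_1=\int_\Omega(a+b)\dd\Omega$ therefore satisfies $v_1^2\le2\lambda\|U\|^2$. The motion $U-v_1U_0/(T-\lambda)$ ends at $v=0$ and costs at most $\|U\|^2\,T/(T-\lambda)$. In all our upper bounds the tolerance can be decreased slightly and the grid can be taken arbitrarily fine. Thus Theorems~\ref{th:equal}--\ref{th:delta} hold for this terminal condition as well.

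As a check of Lemma~\ref{lem:formula}, take the example of \cite{KG23} with two elements: the rod $(-1,1)$ with $v(0,x)=\cos3x$ and $v_t(0,x)=3\sin3x$. For a free terminal position and every $M\ge2$, formula \eqref{eq:formula} gives $\frac{27}{4}(1-\frac16\sin6)\approx7.06$. This agrees with the value reported there.

For the unit rod and $T=1$, the first thresholds are $\gamma_1\approx0.320$, $\gamma_2\approx0.159$ and $\gamma_3\approx0.106$. The tolerance $\gamma=0.2$ thus corresponds to $q=1$. One fixed grid together with a single cluster \eqref{eq:lacunary} meets it for $K=2^{16}$ with four added nodes, and for $K=2^{32}$ with five. Each further node squares the number of modes covered. For $\gamma=0.12$ the design has two clusters, and by Theorem~\ref{th:main} no other design avoids the factor two as $K\to\infty$.

\section{Conclusions and Outlook}\label{sec:6}

For a uniform rod with unconstrained controls, we have found the asymptotic number of elements needed to approach the distributed optimum on $K$ modes. Equal elements already reach, in the limit, the best tolerance $\gamma_1$ possible for all modes at once. For any smaller fixed tolerance they are far from optimal: $K+O(1)$ equal elements can be replaced by $(q+o(1))\log_2\ln K$ unequal ones, and not by fewer. Here $q$ is the number of indices $k$ with $\gamma_k\ge\gamma$.

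The size $n_1$ of the background grid has not been estimated, so the results describe the growth in $K$ and do not give an element count for a particular device. No bound on the control forces is claimed. Quantitative versions with bounded forces, and extensions to inhomogeneous rods and to bending, remain open.

\begin{thebibliography}{99}
\bibitem{KG23} G.~Kostin and A.~Gavrikov, ``Optimal motions of an elastic structure under finite-dimensional distributed control,'' arXiv:2304.05765, 2023.
\bibitem{KG22} G.~Kostin and A.~Gavrikov, ``Optimal control of longitudinal motions for an elastic rod with distributed forces,'' arXiv:2206.06139, 2022.
\bibitem{GK23} A.~A.~Gavrikov and G.~V.~Kostin, ``Optimization of longitudinal motions of an elastic rod using periodically distributed piezoelectric forces,'' \emph{Izv. RAN. Teor. Sist. Upr.}, no.~6, pp.~93--109, 2023 (in Russian).
\bibitem{AT} S.~Avdonin and M.~Tucsnak, ``Simultaneous controllability in sharp time for two elastic strings,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~6, pp.~259--273, 2001.
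\bibitem{DZ} R.~D\'ager and E.~Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}. Springer, 2006.
\bibitem{AS} K.~Ammari and M.~Sini, ``Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors,'' arXiv:2611.33568, 2026.
\bibitem{HH} P.~H\'ebrard and A.~Henrot, ``A spillover phenomenon in the optimal location of actuators,'' \emph{SIAM J. Control Optim.}, vol.~44, pp.~349--366, 2005.
\bibitem{PTZ} Y.~Privat, E.~Tr\'elat, and E.~Zuazua, ``Optimal location of controllers for the one-dimensional wave equation,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~30, pp.~1097--1126, 2013.
\bibitem{Mo} K.~Morris, ``Linear-quadratic optimal actuator location,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~113--124, 2011.
\bibitem{TT} J.~Tamba\v{c}a and N.~Truhar, ``Optimal placement and tuning of pointwise dampers for vibrating strings via a Lyapunov framework,'' arXiv:2606.17748, 2026.
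\bibitem{TZ} E.~Tr\'elat and E.~Zuazua, ``Optimal actuator design across ranks and control horizons,'' arXiv:2609.37081, 2026.
\bibitem{Ca} J.~W.~S.~Cassels, \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.
\bibitem{DS} P.~G.~Doyle and J.~L.~Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.
\bibitem{JRPG} N.~Jim\'enez, V.~Romero-Garc\'ia, V.~Pagneux, and J.-P.~Groby, ``Rainbow-trapping absorbers: Broadband, perfect and asymmetric sound absorption by subwavelength panels with ventilation,'' arXiv:1708.03343, 2017.
\end{thebibliography}

\end{document}
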